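Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Topological Minimax Theorems with Compactness on the Other Side: Manifolds and Graphs

**Abstract.** The minimax theorem of Yu and Yuan assumes that finite intersections of upper level sets are connected in a compact strategy space $X$. We ask when compactness can be required of the other strategy space instead, as it can in the Sion theorem. For a connected smooth manifold $X$ without boundary, this is possible if and only if $X$ is compact, has dimension at most one, or is a surface of finite genus. For a connected locally finite graph, it is possible if and only if the graph has no infinite complete minor. On all the remaining such manifolds and graphs, we construct a continuous counterexample whose second variable ranges over a closed disc and which is convex in that variable.

**Key Words.** Minimax theorems, connectedness, noncompact strategy spaces, surfaces, graph minors.

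## 1. Introduction

Let $X$ and $Y$ be nonempty Hausdorff spaces, and let $f:X\times Y\to[-\infty,+\infty]$ be the payoff of a zero-sum game in which the maximizer chooses $x$ and the minimizer chooses $y$. The game has a value if the numbers

$$\underline v:=\sup_{x\in X}\inf_{y\in Y}f(x,y),\qquad \bar v:=\inf_{y\in Y}\sup_{x\in X}f(x,y)$$

coincide.

In the Sion theorem (Ref. 1), either one of the two strategy sets may be the compact one. This symmetry is lost when convexity is replaced by connectedness, as in the work of Wu and Tuy (Refs. 2–3). Yu and Yuan (Ref. 4) proved that $\underline v=\bar v$ under conditions (A1)–(A4) below, provided that $X$ is compact. The central condition is that finite intersections of upper level sets are connected in $X$.

The closest results for compact $Y$ and noncompact $X$ need additional hypotheses. König (Ref. 5) assumes connectedness in $X$ also for intersections indexed by infinite subsets of $Y$. Ricceri (Refs. 6–7) assumes that $Y$ is a real interval. For related theorems, see Refs. 8–9.

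We say that $X$ has *property (M)* if $\underline v=\bar v$ for every compact $Y$ and every $f$ satisfying (A1)–(A4). In this note, we decide which connected smooth manifolds without boundary, which closed convex subsets of $\mathbb R^n$, and which connected locally finite graphs have property (M). In particular, $\mathbb R^n$ has it exactly when $n\le2$.

The use of nonplanar graphs to prove intersection theorems appears in Matoušek (Ref. 10). Holmsen, Kim, and Lee (Ref. 11) relate finite families with connected intersections to complete minors. Here, all finite subfamilies are already known to intersect. The difficulty is to prevent their common points from escaping to infinity.

## 2. Preliminaries

The conditions of Ref. 4 are as follows:

(A1) each $f(x,\cdot)$ is lower semicontinuous;

(A2) each $f(\cdot,y)$ is upper semicontinuous;

(A3) for $c\in\mathbb R$ and nonempty finite $P\subset Y$, the set
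$$F_c(P):=\{x\in X:f(x,p)\ge c\text{ for all }p\in P\}$$
is connected or empty;

(A4) for $y_1,y_2\in Y$, there is a map $S:[0,1]\to Y$ with $S(0)=y_1$ and $S(1)=y_2$ such that, for all $x\in X$,
$$f(x,S((s+t)/2))\le\max\{f(x,S(s)),f(x,S(t))\}$$
on every dyadic interval $[s,t]\subset[0,1]$, and $\liminf f(x,S(\lambda))\ge f(x,S(\xi))$ as $\lambda$ tends to any $\xi\in[0,1]$ through dyadic rationals.

If $Y$ is convex and each $f(x,\cdot)$ is lower semicontinuous and quasiconvex, then line segments give (A4).

The letter $P$ always denotes a finite subset of $Y$, and $F_c(\varnothing):=X$. We write

$$D_c(y):=\{x:f(x,y)<c\},\quad C_c(x):=\{y:f(x,y)<c\},\quad Z_c(x):=\{y:f(x,y)\le c\}.$$

Under (A1) and (A2), $D_c(y)$ is open and $Z_c(x)$ is closed. A continuum is a nonempty compact connected set.

Manifolds are second countable and have no boundary. A surface, not necessarily connected, has *finite genus* if it contains a compact set such that every component of the complement is homeomorphic to an open subset of the plane.

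We use the following consequence of the Hanani–Tutte theorem (Ref. 12): under any continuous map of the graph $K_{3,3}$ into the sphere $\mathbb S^2$, some two edges with no common vertex have intersecting images.

The first lemma is the part of the argument of Ref. 4 that does not need compactness.

**Lemma 2.1.** Under (A2)–(A4), $F_c(P)\ne\varnothing$ for all $P$ and all $c<\bar v$.

**Proof.** We use induction on $|P|$, the case $|P|\le1$ being clear. Write $P=P'\cup\{y_1,y_2\}$ with $|P'|=|P|-2$, and set $I(\lambda):=F_c(P'\cup\{S(\lambda)\})$. These sets are nonempty, closed, and connected. By (A4), $I(\lambda)\subset I(0)\cup I(1)$ for dyadic $\lambda$.

If $I(0)\cap I(1)=\varnothing$, the dyadic rationals split into two nonempty classes, according as $I(\lambda)\subset I(0)$ or $I(\lambda)\subset I(1)$. Some $\xi$ lies in the closure of both classes. Choose $c<c'<\bar v$ and $x\in F_{c'}(P'\cup\{S(\xi)\})$. Then $x\in I(\lambda)$ for all dyadic $\lambda$ near $\xi$. Hence $x\in I(0)\cap I(1)$, a contradiction. □

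For the rest of this section, we make the following assumption.

(H) $X=U$ is a connected open subset of $\mathbb S^2$, $Y$ is compact, and (A1)–(A2) hold. There are reals $\gamma<\delta$ such that, for every $c\in(\gamma,\delta)$, all the sets $F_c(P)$ are nonempty and connected and all the sets $C_c(x)$ are nonempty.

We shall eventually show that (H) is impossible. We use repeatedly that components of open subsets of $\mathbb S^2$ are open and path connected.

Fix $b\in(\gamma,\delta)$. Taking closures in $\mathbb S^2$, put

$$E:=\mathbb S^2\setminus U,\qquad \Lambda:=\bigcap_P\overline{F_b(P)}.$$

As a directed intersection of continua, $\Lambda$ is a continuum, and each of its neighborhoods contains some $F_b(P)$. The open sets $D_b(y)$ cover $U$. Therefore $\Lambda\subset E$, and every compact subset of $U$ misses some $F_b(P)$.

Let $c\in(b,\delta)$. An open set $N\subset U$ is *admissible* for $x$ at level $c$ if $x\in F_c(P)\subset N$ for some $P$. Finite intersections of admissible sets are admissible. Define $R_c(x)$ to be the set of all $x'\in U$ such that:

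(i) $C_c(x')\subset C_c(x)$;

(ii) for every $y\in C_c(x')$ and every $N$ admissible for $x$, the points $x$ and $x'$ lie in the same component of $N\cap D_c(y)$.

We call $x$ *trapped* at level $c$ if $R_c(x)\subset D_c(y)$ for some $y$.

**Lemma 2.2.** Assume (H), and let $x\in U$ and $c\in(b,\delta)$.

(a) The set $R_c(x)$ contains $x$ and is closed in $U$. If $x'\in R_c(x)$, then $R_c(x')\subset R_c(x)$. If $x\in F_c(P)$, then $R_c(x)\subset F_c(P)$.

(b) For every $P$, the set $R_c(x)$ contains a point of $F_c(P)$ or a point trapped at level $c$.

**Proof.** (a) Under (i), every set admissible for $x$ is admissible for $x'$. All assertions except closedness now follow from the definition. Let $x'\in U$ be in the closure of $R_c(x)$, and let $y\in C_c(x')$. The neighborhood $D_c(y)$ of $x'$ meets $R_c(x)$, so $y\in C_c(x)$. This gives (i). If $N$ is admissible for $x$, the component of $x'$ in $N\cap D_c(y)$ also meets $R_c(x)$, and hence contains $x$. This gives (ii).

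(b) Choose $x'\in R_c(x)$ minimizing $|P\cap C_c(x')|$. If the minimum is zero, then $x'\in F_c(P)$. Otherwise, take $y\in P\cap C_c(x')$. By minimality, $P\cap C_c(u)=P\cap C_c(x')$ for all $u\in R_c(x')$. Thus $R_c(x')\subset D_c(y)$. □

**Lemma 2.3.** Assume (H), and let $c\in(b,\delta)$. Let $N$ be admissible for $x$, and let $T\subset U$ be compact and disjoint from $R_c(x)$. Then, for every $P$, some path in $N\setminus T$ joins $x$ to $F_c(P)$.

**Proof.** We omit the subscript $c$. To each $t\in T$ we assign an open neighborhood $V_t$ of $t$ and a set $N_t$ admissible for $x$.

If $t$ violates (i), choose $p\in C(t)\setminus C(x)$. Let $V_t$ have compact closure in $D(p)$, and put $N_t:=U\setminus\overline{V_t}$. Otherwise, $t$ violates (ii). Then there are $y_t\in C(t)$ and an admissible $N_t$ such that the component $V_t$ of $t$ in $N_t\cap D(y_t)$ does not contain $x$.

Finitely many $V_t$ cover $T$. Let $N'$ be the intersection of $N$ with the corresponding $N_t$. Enlarging $P$, we may assume that it contains the corresponding $y_t$ and that

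$$F(P\setminus Q)\subset N',\qquad\text{where }Q:=P\cap C(x).$$

For $y\in Q$, let $W_y$ be the component of $x$ in $N'\cap D(y)$. Set

$$G:=\{u\in F(P\setminus Q):u\in W_y\text{ for every }y\in P\cap C(u)\}.$$

Then $x\in G$. Moreover, $G\cap T=\varnothing$. Indeed, a selected $V_t$ of the first kind misses $N'$. If a selected $V_t$ of the second kind met $G$, it would meet $W_{y_t}$ and therefore contain $x$.

Let $W$ be the component of $x$ in $N'\setminus T$. Choose $u\in G\cap W$ for which $Q_u:=P\cap C(u)$ has the fewest elements. It suffices to show that $Q_u$ is empty. Suppose not, and let $V$ be the component of $u$ in the open set

$$O:=(N'\setminus T)\cap\bigcap_{y\in Q_u}D(y).$$

The connected set $F(P\setminus Q_u)$ contains $u$. It also contains $F(P)$, which is nonempty and misses $V$. Hence it contains a point $u'\in\overline V\setminus V$.

We have $u'\in F(P\setminus Q)\subset N'$ and $P\cap C(u')\subset Q_u$. For $y\in P\cap C(u')$, the point $u'$ lies in $N'\cap D(y)$ and in the closure of $V\subset W_y$, so $u'\in W_y$. Thus $u'\in G$. In particular $u'\notin T$, whence $u'\in W$. Minimality gives $P\cap C(u')=Q_u$. But then $u'\in O\cap\overline V=V$, a contradiction. □

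**Lemma 2.4.** Assume (H), and let $x\in U$ and $c\in(b,\delta)$.

(a) There is a continuum $\rho$ with $\{x\}\cup\Lambda\subset\rho\subset R_c(x)\cup E$.

(b) Suppose that $x\in F_c(P_1)$ and that $F_b(P_1)$ misses a compact set $T\subset U$. Then there are $y\in C_c(x)$ and a continuum $\rho\supset\{x\}\cup\Lambda$ with $\rho\cap U\subset D_c(y)\setminus T$.

**Proof.** (a) The set $R_c(x)\cup E$ is compact. If $x$ and $\Lambda$ lie in different components of it, then it splits into disjoint compact sets $H_1\ni x$ and $H_2\supset\Lambda$. Choose an open set $V\supset H_1$ in $\mathbb S^2$ with $\overline V\cap H_2=\varnothing$. Then $\partial V$ is a compact subset of $U\setminus R_c(x)$, and some $F_c(P)$ misses $\overline V$. Lemma 2.3 gives a path from $x$ to $F_c(P)$ avoiding $\partial V$, which is impossible.

(b) Choose levels $c=c_1>c_2>\cdots>b$. Put $N_1:=U\setminus T$ and, for $n\ge2$,

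$$N_n:=\{u\in U\setminus T:\operatorname{dist}(u,\Lambda)<1/n\}.$$

For $n\ge2$, choose $P_n$ with $F_b(P_n)\subset N_n$.

Start from $x_1:=x$. Given $x_n\in F_{c_n}(P_n)$, Lemma 2.2(b) provides $x_{n+1}\in R_{c_n}(x_n)$ which either is trapped at level $c_n$ or belongs to $F_{c_n}(P_{n+1})\subset F_{c_{n+1}}(P_{n+1})$. We stop in the first case and continue otherwise.

The nonempty sets $Y_n:=C_{c_n}(x_{n+1})$ satisfy $Y_1\subset C_c(x)$ and, as long as they are defined,

$$Y_{n+1}\subset Z_{c_{n+1}}(x_{n+1})\subset Y_n.$$

If the process is infinite, compactness of $Y$ gives a point $y$ in all the $Y_n$. If it stops at step $m$, take $y$ with $R_{c_m}(x_{m+1})\subset D_{c_m}(y)$. This point also lies in all the $Y_n$.

Since $N_n$ is admissible for $x_n$ at level $c_n$, there is a path from $x_n$ to $x_{n+1}$ in

$$N_n\cap D_{c_n}(y)\subset D_c(y)\setminus T.$$

In the infinite case, these paths approach $\Lambda$ uniformly, so their union with $\Lambda$ is the required continuum. In the finite case, add to them the continuum given by (a) for $x_{m+1}$ at level $c_m$. Its part in $U$ lies in $D_{c_m}(y)\cap F_{c_m}(P_m)\subset D_c(y)\setminus T$. □

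## 3. Main Results

We begin with an intersection theorem for planar sets. Neither the sets nor their intersections are assumed to be compact.

**Theorem 3.1.** Let $U$ be a connected open subset of $\mathbb S^2$, let $Y$ be compact, and let $f:U\times Y\to[-\infty,+\infty]$ satisfy (A1)–(A2). Let $\gamma<\delta$ be real, and suppose that $F_c(P)$ is nonempty and connected for all $P$ and all $c\in(\gamma,\delta)$. Then some $x\in U$ satisfies $f(x,y)>\gamma$ for all $y\in Y$.

**Proof.** Suppose that every $Z_\gamma(x)$ is nonempty. We shall map $K_{3,3}$ into $\mathbb S^2$ in a way forbidden by the Hanani–Tutte theorem.

*Step 1. Three points with disjoint sublevel sets.* By compactness and the Zorn lemma, there is a minimal closed set $L\subset Y$ meeting every $Z_\gamma(x)$. It is infinite, since otherwise $F_c(L)$ would be empty for $c>\gamma$. Replace $Y$ by $L$. Then (H) holds.

Take pairwise disjoint nonempty open sets $O_1,O_2,O_3\subset Y$. By minimality, there are $t_i\in U$ with $Z_\gamma(t_i)\subset O_i$. The minimum of $f(t_i,\cdot)$ on the compact set $Y\setminus O_i$ exceeds $\gamma$. Hence, for some $c\in(\gamma,\delta)$, the three sets $C_c(t_i)$ are pairwise disjoint. Fix $b\in(\gamma,c)$, and use the notation of Section 2.

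If $R_c(t_i)$ contains a trapped point, replace $t_i$ by that point, call the index $i$ trapped, and choose $y_i$ with $R_c(t_i)\subset D_c(y_i)$. The sets $C_c(t_i)$ remain pairwise disjoint.

*Step 2. Paths to a first common vertex.* Choose $z\in F_c(\{y_j:j\text{ trapped}\})$. For each $i$, the connected set

$$F_c(\{y_j:j\text{ trapped},\ j\ne i\})$$

contains $z$ and $t_i$. It misses the closed sets $R_c(t_j)$ for trapped $j\ne i$. Thus some path $\lambda_i$ in $U$ joins $z$ to $t_i$ and misses those sets. Put $T:=\lambda_1\cup\lambda_2\cup\lambda_3$, and choose $P_1$ with $F_b(P_1)\cap T=\varnothing$.

If $i$ is trapped, set $x_i:=t_i$ and take $\rho_i$ from Lemma 2.4(a). Otherwise, Lemma 2.2(b) gives $x_i\in R_c(t_i)\cap F_c(P_1)$, and we take $y_i$ and $\rho_i$ from Lemma 2.4(b). In both cases, $\rho_i$ is a continuum containing $x_i$ and $\Lambda$, and

$$x_i\in R_c(t_i),\qquad y_i\in C_c(x_i),\qquad \rho_i\cap U\subset D_c(y_i),\tag{1}$$

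$$(R_c(x_i)\cup\rho_i)\cap\lambda_j=\varnothing,\qquad j\ne i.\tag{2}$$

By the disjointness obtained in Step 1, both $t_i$ and $x_i$ lie in $F_c(\{y_j:j\ne i\})$. Therefore $U\setminus\bigcup_{j\ne i}\rho_j$ is admissible for $t_i$. By (1), there is a path $\sigma_i\subset D_c(y_i)$ from $t_i$ to $x_i$ that misses $\rho_j$ for $j\ne i$. Let $\alpha_i$ be $\lambda_i$ followed by $\sigma_i$. It joins $z$ to $x_i$, and

$$\alpha_i\cap\rho_j=\varnothing,\qquad j\ne i.\tag{3}$$

*Step 3. Paths to a second common vertex.* Let $P:=P_1\cup\{y_1,y_2,y_3\}$ and $w\in F_c(P)$. Apply Lemma 2.3 to $x_i$, the admissible set $U\setminus\bigcup_{j\ne i}(\rho_j\cup\sigma_j)$, and the compact set $\bigcup_{j\ne i}\lambda_j$. This is permitted by (2). We obtain a path from $x_i$ to $F_c(P)$ that misses $\alpha_j\cup\rho_j$ for $j\ne i$.

The connected set $F_c(P)$ misses all the compact sets $\alpha_j\cup\rho_j$. Hence this path extends to a path $\beta_i$ from $x_i$ to $w$ with

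$$\beta_i\cap(\alpha_j\cup\rho_j)=\varnothing,\qquad j\ne i.\tag{4}$$

*Step 4. Paths to a third common vertex.* Fix $\omega\in\Lambda$. By (3) and (4), $\rho_i$ lies in the open set $\mathbb S^2\setminus\bigcup_{j\ne i}(\alpha_j\cup\beta_j)$. This open set therefore contains a path $\tau_i$ from $x_i$ to $\omega$.

The nine paths $\alpha_i,\beta_i,\tau_i$ define a continuous map of $K_{3,3}$ into $\mathbb S^2$, with vertex images $x_1,x_2,x_3$ and $z,w,\omega$. Any two edges with no common vertex have disjoint images. This is the desired contradiction. □

**Corollary 3.1.** Every nonempty closed subset of a surface of finite genus has property (M). In particular, so does every nonempty locally compact subspace of $\mathbb R^2$.

**Proof.** Let $X$ be closed in such a surface $M$. Let $Y$ be compact, let $f$ satisfy (A1)–(A4), and suppose that $\underline v<\gamma<\delta<\bar v$. Extend $f$ by $-\infty$ to $M\times Y$. This preserves (A1), (A2), and the sets $F_c(P)$ with $P\ne\varnothing$.

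Let $K\subset M$ be compact, with all components of $M\setminus K$ planar. The sets $D_\gamma(y)$ cover $M$, so $F_\gamma(P_0)\cap K=\varnothing$ for some nonempty $P_0$. By (A3) and Lemma 2.1, $F_\gamma(P_0)$ is nonempty and lies in one component $U$ of $M\setminus K$. On $U\times Y$, define

$$g(x,y):=\min_{p\in P_0\cup\{y\}}f(x,p).$$

This function satisfies (A1)–(A2). For $c\in(\gamma,\delta)$, the finite intersections of its upper level sets are the nonempty connected sets $F_c(P_0\cup P)$. Theorem 3.1 gives $\underline v\ge\gamma$, a contradiction.

Finally, a locally compact subspace of $\mathbb R^2$ is closed in some open subset of $\mathbb R^2$. □

**Remark 3.1.** Even in the plane, (A1)–(A4) do not imply the connectedness of infinite intersections assumed in Ref. 5. On $\mathbb R^2\times[0,1]$, let

$$f(x,0):=x_1,\qquad f(x,y):=\max\{|x_1|,x_2y\}\quad\text{for }y>0.$$

This function is nondecreasing in $y$ and satisfies (A1)–(A4). For every $c>0$, however, $\bigcap_{y>0}F_c(\{y\})=\{x:|x_1|\ge c\}$ is disconnected.

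We turn to counterexamples. Let $B$ be the closed unit disc in $\mathbb R^2$. The simplest example shows the mechanism.

**Example 3.1.** Let $X:=\{(u,t)\in\mathbb R^2\times\mathbb R:|u|\le t\}$, $Y:=B$, and

$$f((u,t),y):=|u-ty|^2.$$

For $c>0$ and $P\ne\varnothing$, a point of $F_c(P)$ has the form $(tz,t)$ with $z\in B\setminus P$, and it stays in $F_c(P)$ as $t$ increases. Any two points of $B\setminus P$ are joined by a path in $B\setminus P$, and this path lifts to $F_c(P)$ at every sufficiently large height. Hence (A1)–(A4) hold, while $\underline v=0$ and $\bar v=+\infty$.

The same mechanism can be carried by a single graph $\Gamma$. List the two-element subsets of $\mathbb N$ as $e_1,e_2,\ldots$, and let $n_i$ be the least $n$ with $i\in e_n$. Take disjoint rays

$$\Gamma_i:=\{i\}\times[n_i,\infty),$$

with vertices at integer heights. For $e_n=\{i,j\}$, join $(i,n)$ to $(j,n)$ by an edge, called a *rung*. The resulting graph $\Gamma$ has maximum degree three. The height $h:\Gamma\to[1,\infty)$, taken to be constant on rungs, is continuous and has compact sublevel sets. Note that $n_i\to\infty$.

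**Theorem 3.2.** Let $X$ be connected, and let a closed subset $X_0\subset X$ be triangulated by a locally finite simplicial complex. Suppose that this complex has two disjoint subcomplexes, one a subdivision of $\Gamma$ and the other containing the boundary of $X_0$ in $X$, which may be empty. Then there is a continuous $f:X\times B\to[0,\infty)$, convex in its second variable and satisfying (A1)–(A4), with

$$\underline v=0,\qquad\bar v=+\infty.$$

**Proof.** Choose distinct points $y_1,y_2,\ldots$ dense in the unit circle. Put $J(x):=\{y_i\}$ for $x\in\Gamma_i$. Along the rung from $\Gamma_i$ to $\Gamma_j$, let $J(x)$ be a segment which grows continuously from $\{y_i\}$ to the chord $[y_i,y_j]$ on the first half, and shrinks continuously to $\{y_j\}$ on the second half. The function

$$f_0(x,y):=h(x)\operatorname{dist}(y,J(x))$$

is continuous on $\Gamma\times B$ and convex in $y$.

Fix $c>0$ and $P\ne\varnothing$, and let $F:=\{x\in\Gamma:h(x)\operatorname{dist}(P,J(x))\ge c\}$. We claim that $F$ is path connected. Moving toward the nearer end of a rung shrinks $J$, and moving up a ray increases $h$. Thus every point of $F$ is joined within $F$ to a tail of some $\Gamma_i$ with $y_i\notin P$.

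Let $y_i,y_k\notin P$. Each point of $P$ lies on at most one chord from $y_i$ and at most one chord from $y_k$. Hence some point $q$ of the circle satisfies $([y_i,q]\cup[y_k,q])\cap P=\varnothing$. By density, there are $\varepsilon>0$ and infinitely many $j$ with

$$\operatorname{dist}(P,[y_i,y_j]\cup[y_k,y_j])\ge\varepsilon.$$

Choose such a $j\ne i,k$ with $n_j\ge c/\varepsilon$. Then $F$ contains $\Gamma_j$, its rungs to $\Gamma_i$ and $\Gamma_k$, and the parts of those two rays above these rungs. This proves the claim.

To extend $f_0$, subdivide the complex barycentrically. Each simplex then meets $\Gamma$ in a single face or not at all. For $x\in X_0$, let $\varphi(x)$ be the sum of its barycentric coordinates at vertices of $\Gamma$. When $\varphi(x)>0$, let $r(x)\in\Gamma$ be obtained by keeping only those coordinates and normalizing them. Define

$$f(x,y):=\begin{cases}\varphi(x)f_0(r(x),y),&x\in X_0,\ \varphi(x)>0,\\0,&\text{otherwise}.\end{cases}$$

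This function is continuous, because the complex is locally finite and $\varphi$ vanishes on the boundary of $X_0$. It is convex in $y$, so (A4) holds.

Along the segment from $x$ to $r(x)$, the map $r$ is constant and $\varphi$ is nondecreasing. For $c>0$, every point of $F_c(P)$ is therefore joined within $F_c(P)$ to $F$. For $c\le0$, we have $F_c(P)=X$. This proves (A3).

Each $f(x,\cdot)$ has a zero, so $\underline v=0$. Each $f(\cdot,y)$ is unbounded on any ray $\Gamma_i$ with $y_i\ne y$, so $\bar v=+\infty$. □

**Remark 3.2.** The function $\min\{f,1\}$ is a bounded continuous counterexample, quasiconvex in $y$, with $\underline v=0$ and $\bar v=1$. The disc cannot be replaced by a compact interval. In that case, Theorem 2 of Ref. 7, applied to $-f$, gives $\underline v=\bar v$ for every continuous $f$ that is quasiconvex in $y$ and satisfies (A3).

For manifolds and convex sets, Corollary 3.1 and Theorem 3.2 leave no case undecided.

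**Theorem 3.3.**

(a) A connected smooth manifold has property (M) if and only if it is compact, has dimension at most one, or is a surface of finite genus.

(b) A nonempty closed convex subset of $\mathbb R^n$ has property (M) if and only if it is compact or has dimension at most two.

In both parts, whenever (M) fails, there is a counterexample as in Theorem 3.2.

**Proof.** Compact spaces have property (M) by Ref. 4. The other positive cases follow from Corollary 3.1.

A noncompact connected smooth manifold of dimension $d\ge3$ contains a closed tube $X_0\cong[0,1]^{d-1}\times[0,\infty)$ around a properly embedded ray. An unbounded closed convex set of dimension $d\ge3$ contains such a tube in its relative interior, along a recession direction. Place the vertices of $\Gamma$ in general position in the interior of the tube, with last coordinates within $1/2$ of their heights, and draw straight edges. Since $h$ has compact sublevel sets, this is a closed piecewise linear embedding. Triangulate the tube compatibly and apply Theorem 3.2.

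Now let $X$ be a connected surface of infinite genus. It has a nonplanar end. Take a closed half-strip around a properly embedded ray converging to that end, and draw $\Gamma$ in it as above. Each compact set contains only finitely many crossings. Remove every crossing by attaching a small orientable handle and routing one edge over it. Theorem 3.2 applies to the resulting surface $X'$.

By the classification of surfaces (Ref. 13), a connected surface is determined up to homeomorphism by its genus, its orientability class, and its space of ends together with the subspaces of nonplanar and nonorientable ends. The new handles accumulate only at an end that was already nonplanar, so they change none of these data. Thus $X'$ is homeomorphic to $X$. □

For graphs, the obstruction is again exactly the presence of $\Gamma$. Recall that a graph has an *infinite complete minor* if it contains infinitely many disjoint connected sets of vertices, any two of which are joined by an edge.

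**Theorem 3.4.** A connected locally finite graph $X$, regarded as a one-dimensional simplicial complex, has property (M) if and only if it has no infinite complete minor. Whenever (M) fails, there is a counterexample as in Theorem 3.2.

**Proof.** If $X$ has an infinite complete minor, then $\Gamma$ is a minor of $X$. Since $\Gamma$ has maximum degree three, each branch set can be reduced to a path or a subdivided three-pointed star. Thus $X$ contains a subdivision of $\Gamma$, and Theorem 3.2 applies with $X_0=X$.

Conversely, let $Y$ be compact, let $f$ satisfy (A1)–(A4), and suppose that $\underline v<\gamma<\bar v$. For a vertex $u$, the set $Z(u):=Z_\gamma(u)$ is nonempty and compact. Let $H(P)$ be the subgraph induced by the vertices $u$ with $Z(u)\cap P=\varnothing$. These are the vertices of the connected set $\bigcup_{\gamma<c<\bar v}F_c(P)$, so $H(P)$ is connected. It is also nonempty. Otherwise, for $c\in(\gamma,\bar v)$, the set $F_c(P)$ would lie in one edge. Covering that edge by finitely many sets $D_c(y)$ would contradict Lemma 2.1.

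Call a nonempty connected set $V$ of vertices a *block* if

$$Z(V):=\bigcap_{u\in V}Z(u)\ne\varnothing$$

and $V$ meets $H(P)$ whenever $P\cap Z(V)=\varnothing$. Single vertices are blocks. By compactness of $Y$ and finiteness of $P$, the union of a chain of blocks is a block. Hence every $H(P_0)$ contains a block that is maximal among the blocks in $H(P_0)$.

*Claim.* Let $V$ be such a maximal block. Let $W_1,\ldots,W_m$ be blocks in $H(P_0)$ disjoint from $V$, and let $P\supset P_0$. Then some walk in $H(P_0)$ joins $V$ to $H(P)$ and misses every $W_s$.

To prove this, put $\theta(u):=\{s:Z(W_s)\subset Z(u)\}$. Select a point from each nonempty set $Z(W_s)\setminus Z(V)$. Since $V$ is a block, there is $u_0\in V$ such that $Z(u_0)$ misses the selected points. Thus

$$s\in\theta(u_0)\quad\text{implies}\quad Z(W_s)\subset Z(V).\tag{5}$$

For a vertex $u$ of $H(P_0)$, form $P_u$ by selecting a point of $Z(W_s)\setminus Z(u)$ for each $s\notin\theta(u)$. There is a path in $H(P_0\cup P_u)$ from $u$ to $H(P\cup P_u)$, and along it $\theta$ is contained in $\theta(u)$. Start with $u=u_0$, and restart this construction whenever $\theta$ first becomes smaller. After at most $m$ restarts, we obtain a walk from $u_0$ to $H(P)$ along which $\theta$ is nonincreasing.

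If this walk meets $W_s$, then $s\in\theta(u)$ for every $u$ on the initial segment up to that meeting. By (5), the union $V'$ of $V$, this segment, and $W_s$ satisfies $Z(V')=Z(W_s)$. Since $V'$ is connected and contains $W_s$, it is a block in $H(P_0)$. This contradicts the maximality of $V$ and proves the claim.

We now construct sets $P_1\subset P_2\subset\cdots$, maximal blocks $V_k$ in $H(P_k)$, and paths between them. Start with $P_1=\varnothing$. At stage $k\ge2$, choose $P_k\supset P_{k-1}$ meeting $Z(V_i)$ for every $i<k$ and $Z(u)$ for every vertex $u$ of the paths already built. Let $V_k$ be a maximal block in $H(P_k)$. It misses all earlier blocks and paths.

For $i=1,\ldots,k-1$ in turn, join $V_i$ to $V_k$ as follows. Regard the other $V_j$ and the individual inner vertices of the existing paths as obstacles. These are finitely many blocks, so some $H(P)$ with $P\supset P_k$ misses them all. For $\ell\in\{i,k\}$, each obstacle is either contained in $H(P_\ell)$ or disjoint from it. The claim therefore joins both $V_i$ and $V_k$ to $H(P)$ while avoiding the obstacles. Since $H(P)$ is connected, we obtain a path from $V_i$ to $V_k$ whose interior misses $V_1,\ldots,V_k$ and the earlier paths.

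Absorbing the interior of each path into one of the two blocks that it joins yields an infinite complete minor. □

## 4. Conclusions

Under the hypotheses of Yu and Yuan, compactness can be transferred from $X$ to $Y$ when $X$ is a closed subset of a surface of finite genus, or a connected locally finite graph with no infinite complete minor. Among connected smooth manifolds, closed convex subsets of $\mathbb R^n$, and connected locally finite graphs, no other noncompact space allows this transfer, even for continuous payoffs that are convex in $y$ on a disc. The conclusion is the minimax equality only, since the supremum over a noncompact space need not be attained.

We have not characterized property (M) for general spaces. In particular, we do not know whether every connected locally finite polyhedron without property (M) contains a closed copy of $\Gamma$.
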